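# Dense Jumps and Wrong-Signed Sensitivities in the Critical Clearing Boundaries of Lossy Power Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical clearing time (CCT) is the longest a fault may last before a power system loses synchronism. Sensitivity methods and differentiable surrogates treat it as a piecewise smooth function of fault severity whose slope describes its trend. We prove that this premise can fail robustly in the classical swing model, at every positive resistance-to-reactance ratio. Given a smooth curve and a different smooth slope, we construct an open set of networks whose CCT follows the curve while its derivative follows the slope. This holds simultaneously at all assessment horizons beyond a prescribed one. In particular, exact sensitivities can indicate that a more severe fault allows more time while the CCT in fact falls. At infinite horizon, the CCT jumps in every severity interval and agrees with no twice continuously differentiable function on any set of positive measure. In contrast, for lossless networks and almost every dispatch, we prove that the boundary lies on countably many analytic arcs and points, without a transversality assumption.

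## 1 Introduction

A power system survives a fault only if protection removes it soon enough. The deadline is the critical clearing time (CCT), and its graph over fault severity is the critical clearing boundary. Hao et al. (2026) learn this boundary with an event-structured physics-informed neural network (ES-PINN), obtain its slope by implicit differentiation, and distill it into a scalar readout. Their error theorem assumes that the true first crossing is uniformly isolated and transverse over a severity interval. They also note that their sensitivities are tested only against the learned boundary itself. This leaves a question about the swing equations: is there a differentiable boundary to learn, and does its derivative describe how the CCT changes?

In the standard picture, a critically cleared trajectory approaches an unstable equilibrium or periodic orbit. The boundary then inherits the smoothness of a stable manifold, except where the mode of instability changes. We show that line losses permit a different behavior, which survives perturbation of all network parameters. The boundary can be a staircase with a step in every interval. Its derivative exists almost everywhere but says nothing about its trend.

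We make three contributions. **(i)** We prove that the values and the sensitivities of the CCT can be prescribed independently, up to any tolerance, on an open set of lossy networks. The infinite-horizon boundaries of these networks have no smooth piece. **(ii)** We deduce that no continuously differentiable surrogate can be accurate in both value and sensitivity on them, whatever its size or training. **(iii)** We prove that lossless boundaries lie on countably many analytic arcs and points for almost every dispatch.

### 1.1 Related Work

Chiang, Hirsch, and Wu (1988) describe the stability boundary as a union of stable manifolds. Fisher and Hiskens (2022) give a complete proof of such a decomposition and show continuous dependence on parameters, under Morse–Smale-type hypotheses. CCT sensitivity formulas rely on this description (Sharma et al. 2018; Mishra 2020). Lossy networks have no general energy function (Chiang 1989), and perturbation arguments cover only conductances that are small relative to a fixed lossless network; see the review in Dörfler and Bullo (2012).

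Chaos in swing equations was established by Kopell and Washburn (1982) and by Salam, Marsden, and Varaiya (1984). Fractal basin boundaries were observed numerically by Ueda, Enomoto, and Stewart (1990). Our starting map, whose basin boundary is a Weierstrass graph, is due to Grebogi, Ott, and Yorke (1983); see also McDonald et al. (1985) and Bódai and Lucarini (2020). Wang, Zheng, and Altmann (2026) study fractal sets of tipping parameters. We study the *first* crossing of such a boundary, which is a function of bounded variation even though the boundary is rough. To our knowledge, this behavior of the CCT has not been proved before.

Several tools are borrowed. The robust geometry is that of a blender (Bonatti and Díaz 1996). We iterate a map with two registers as in Branicky (1995). The network synthesis follows the realization-of-vector-fields approach (Funahashi and Nakamura 1993; Vakulenko 2000), using the density argument of Leshno et al. (1993) and standard singular perturbation (Fenichel 1979). Suh et al. (2022) discuss how jumps bias gradients in differentiable simulation.

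## 2 Problem Setup

We use the reduced swing model of Hao et al. (2026), written in terms of speed deviations:
$$
\dot\delta_i=\omega_i,\qquad
M_i\dot\omega_i=P_{m,i}-G_i-\sum_{j\ne i}K_{ij}\sin(\delta_i-\delta_j-\phi_{ij})-D_i\omega_i. \tag{1}
$$
Here $M_i,D_i>0$. The symmetric coefficients are $K_{ij}=E_iE_j|Y_{ij}|$ and $\phi_{ij}=\angle Y_{ij}-\pi/2$. A resistive–inductive line has $\tan\phi_{ij}=R_{ij}/X_{ij}$, and the network is *lossless* if all $\phi_{ij}$ vanish. The state consists of all speeds and the real-valued angle differences. We write $P_i=P_{m,i}-G_i$.

Our examples are passive. They have $E_i=1$, $K_{ij}>0$, and $G_i>\sum_jK_{ij}\sin\phi_{ij}$, the excess being a resistive load. The system rests at an operating point $x^0=(\delta^0,0)$ until time $0$. A mechanical fault of severity $\alpha$ then multiplies one input by $1+s_{\rm mech}\alpha$, and that input is restored at time $t_c$. An *open set of networks* means an open set of parameters $(M,D,K,\phi,G,\delta^0,s_{\rm mech})$, with $P_m>0$ determined by equilibrium at $x^0$.

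The queries $\alpha\in\mathcal A$ and $t_c\in\mathcal T=[t_{c,\min},t_{c,\max}]$ range over nondegenerate compact intervals in $(0,\infty)$. Let $d=\max_{i,j}|\delta_i-\delta_j|$, and let $\Theta(\alpha,t_c)\in(0,\infty]$ be the first time at which $d\ge\pi$. For a horizon $T>t_{c,\max}$, define
$$
\mathrm{CCT}_T(\alpha)=\inf\{t_c\in\mathcal T:\Theta\le T\},\qquad
\mathrm{CCT}_\infty(\alpha)=\inf\{t_c\in\mathcal T:\Theta<\infty\}.
$$
An empty set gives the censored value $t_{c,\max}$. Thus $\mathrm{CCT}_T$ is the first crossing of the hard margin $\mathcal M_T=\max_{t\le T}d-\pi$, as in Hao et al. (2026). It decreases pointwise to $\mathrm{CCT}_\infty$ as $T\to\infty$.

## 3 Cascade-Structured Fault Dynamics

Fix $N=10^5$, $\lambda=10^3$, and $g(\vartheta)=-\frac12\cos2\pi\vartheta$. The construction is motivated by the map
$$
\Pi_0(\vartheta,s)=\big(N\vartheta,\ \lambda(s-g(\vartheta))\big).
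$$
An orbit escapes upward exactly when $s>W(\vartheta)=\sum_{j\ge0}\lambda^{-j}g(N^j\vartheta)$. Suppose that a clearing-time sweep follows the oblique line $\vartheta=s-b$, where $b$ encodes severity. It first meets the escaping region at
$$
\vartheta^*(b)=\inf\{\vartheta:W(\vartheta)-\vartheta<b\}.
$$
This function is monotone and takes only record-low positions of $W(\vartheta)-\vartheta$ as values. These form a null set, so the crossing height $b+\vartheta^*(b)$ has slope one almost everywhere, although it is bounded. We now formulate a version of this mechanism that survives perturbation.

**Query coordinates.** Let $c:\mathcal A\to\operatorname{int}\mathcal T$ and $\sigma:\mathcal A\to\mathbb R$ be smooth, with $\sigma\ne c'$ everywhere. Let $\Sigma$ be a primitive of $\sigma$. Choose $a>0$ such that $c\pm a$ take values in $\operatorname{int}\mathcal T$, and put
$$
b=\frac{\Sigma(\alpha)-c(\alpha)}a,\qquad s=\frac{t_c-c(\alpha)}a,\qquad \vartheta=s-b. \tag{2}
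$$
The map $\alpha\mapsto b$ is a diffeomorphism onto an interval $\mathcal B$. The band of queries $\mathcal R=\{|s|\le1\}$ is a parallelogram in the coordinates $(\vartheta,s)$.

**Fault systems.** A *fault system* consists of a smooth vector field $f$, a linearly stable equilibrium $x^0$, a smooth family $f_\alpha$, and a smooth function $h$ with $h(x^0)<0$. A query trajectory starts at $x^0$, follows $f_\alpha$ until $t_c$, and then follows $f$. It *trips* at the first time $\Theta$ when $h=0$. It *recovers* if it never trips and converges to $x^0$.

**Cascades.** Let $0<\eta\le10^{-2}$. An *$\eta$-cascade* is a compact piece of a hypersurface transverse to $f$, with coordinates
$$
(\vartheta,s,\xi)\in\widehat Q=(\mathbb R/\mathbb Z)\times[-2\lambda,2\lambda]\times\Xi,
$$
that satisfies (H1)–(H3) below. Here $\Xi$ is a compact convex body in a finite-dimensional normed space, and $Q=\widehat Q\cap\{|s|\le1\}$. Vectors carry the norm $|v|=\max(|v_\vartheta|,|v_s|,\|v_\xi\|)$. The $C^1$ norm is the larger of the sup norms of a map and its derivative. All maps below are smooth.

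**(H1) Entry.** Queries with $s\le-1$ recover. A query $p\in\mathcal R$ reaches a point $q_0(p)=(\vartheta_0,s_0,\xi_0)\in\operatorname{int}\widehat Q$ at a time $r_0(p)>t_c$ without tripping, and
$$\|(\vartheta_0,s_0)-(\vartheta,s)\|_{C^1}<\eta,\qquad \|D\xi_0\|<\tfrac12.$$

**(H2) Return.** Each $q\in Q$ flows to a point $\Pi(q)=(\vartheta',s',\xi')\in\operatorname{int}\widehat Q$ in a time $r(q)\in(\frac12,2)$ without tripping, and
$$\|(\vartheta',s')-\Pi_0(\vartheta,s)\|_{C^1}<\eta,\qquad \|D\xi'\|<1.$$

**(H3) Exit.** Points of $\widehat Q$ with $s\le-1$ recover. Points with $s\ge1$ trip after a time $r_e>0$, crossing $h=0$ transversally, and
$$\gamma:=-\max_{s\ge1}\big(\partial_sr_e+\|\partial_\xi r_e\|\big)-\max_Q\|Dr\|>0.$$

The *cascade constants* are $\gamma$, $C_0=\max r_0+\max r_e$, and $C_1=\max\|Dr_0\|$. Appendix A builds cascades in swing networks, and Appendix B determines their clearing boundaries.

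## 4 Boundary Regularity and Deployment

**Theorem 1 (Staircase boundaries in lossy networks).** *Let $c,\sigma,\Sigma$ be as in Sec. 3. Fix $\phi_0\in(0,\pi/2)$, $T_0>t_{c,\max}$, and $\varepsilon>0$. There is a nonempty open set of passive networks, with all $|\phi_{ij}-\phi_0|<\varepsilon$ and a linearly stable operating point of separation $d<\pi/2$, for which the following hold at every horizon $T\in[T_0,\infty]$.*

*(a) Values: $\sup_{\mathcal A}|\mathrm{CCT}_T-c|\le\varepsilon$.*

*(b) Sensitivities: $\mathrm{CCT}_T=\Sigma+E_T+J_T$, where $J_T$ is a monotone pure-jump function and $E_T$ is continuous with total variation at most $\varepsilon$. Hence $\mathrm{CCT}_T$ is differentiable almost everywhere, and*
$$\int_{\mathcal A}|\mathrm{CCT}_T'-\sigma|\,d\alpha\le\varepsilon.$$
*Moreover, $|\mathrm{CCT}_\infty'-\sigma|\le\varepsilon$ almost everywhere.*

*(c) Jumps: for finite $T$, $\mathrm{CCT}_T$ is discontinuous on every subinterval of length $\varepsilon e^{-T/T_0}$. The jumps of $\mathrm{CCT}_\infty$ are dense.*

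*(d) No smooth piece: $\mathrm{CCT}_\infty$ agrees with each $C^2$ function only on a null set.*

*(e) Recovery: for all but countably many $\alpha$, every clearing time in $\mathcal T$ below $\mathrm{CCT}_\infty(\alpha)$ leads back to $x^0$.*

*The number of generators can be chosen independently of $\phi_0$.*

By (e), the same staircase appears if stability also requires convergence to the operating point. By the last assertion, no positive bound on $R/X$ excludes the phenomenon, even if the bound depends on the number of generators.

For example, take $\mathcal A=[0.5,1]$, $\mathcal T=[0.1,1]$ s, $T_0=1.8$ s, $c(\alpha)=(0.9-0.4\alpha)$ s, $\sigma=0.4$ s, and $\varepsilon=10^{-3}$. The CCT falls by about 200 ms across the severity range, while its exact sensitivities integrate to a rise of about 200 ms. At infinite horizon, the sensitivity is positive almost everywhere.

**Corollary 1 (Limits of differentiable surrogates).** *For the networks of Theorem 1 and every finite $T\ge T_0$, the following hold.*

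*(i) For almost every $\alpha$, the hard margin is smooth near its first root, $\partial_{t_c}\mathcal M_T\ne0$ there, and $\mathrm{CCT}_T'=-\partial_\alpha\mathcal M_T/\partial_{t_c}\mathcal M_T$.*

*(ii) Every absolutely continuous readout $\widetilde c$ satisfies*
$$2\sup_{\mathcal A}|\widetilde c-\mathrm{CCT}_T|+\|\widetilde c\,'-\mathrm{CCT}_T'\|_{L^1}\ \ge\ \|\sigma-c'\|_{L^1}-3\varepsilon.$$

*(iii) The uniform transversality hypothesis of Hao et al. (2026, Theorem 1) fails on every subinterval of length $\varepsilon e^{-T/T_0}$.*

Part (i) shows that the misleading slope comes from regular roots of the exact model. A finite-difference check with a sufficiently small step confirms it.

Lossless networks behave differently. A *synchronous state* is an equilibrium of the angle differences and speeds. It is *nondegenerate* if the Jacobian of electrical power with respect to $\delta$ has only the common rotation in its kernel.

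**Theorem 2 (Analytic arcs in lossless networks).** *Let the fault-on system be of the form (1), with coefficients analytic in $\alpha$. Let the post-clearing network be lossless and independent of $\alpha$. Assume that each of its synchronous states with $d\le\pi$ is nondegenerate and has $d<\pi$; this holds for almost every $P$. Then there are countably many real-analytic functions on open intervals such that, for all but countably many $\alpha$, $\mathrm{CCT}_\infty(\alpha)$ is the value at $\alpha$ of one of them.*

Such a boundary agrees with an analytic function on a set of positive measure, so it cannot satisfy Theorem 1(d).

## 5 Conclusion

In the lossy swing model, accurate trajectories and regular roots do not make a CCT sensitivity informative. One must also control the total size of the jumps, which local differentiation does not see. Comparing integrated sensitivities with independently computed CCT differences over a whole severity range would detect the failure constructed here.

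Theorem 1 is an existence result. Its networks have many machines, are heavily damped, and operate some machines near their transfer limits. We do not estimate the size of the open set and make no claim about the IEEE benchmarks. The least number of machines needed, and the lightly loaded case, remain open.

## A Fault Models and Network Realization

We construct a cascade in a model system, show that cascades survive two operations, and use these operations to turn the model into a swing network.

**Lemma A.1 (Model system).** *For every $\eta\in(0,10^{-2}]$, some fault system with state $(x,\beta)\in\mathbb R^8\times\mathbb R$ has an $\eta$-cascade. Its $x$-equations do not involve $\beta$, and in both phases*
$$\dot\beta=\cos^2\beta-\ell(x)\sin^2\beta,\qquad h=\beta-\pi. \tag{3}$$
*Moreover, $r_0=t_c+\frac12$, while $\max r_e$ and $\gamma$ depend only on $\eta$ and $\max_{\mathcal A\times\mathcal T}|s|$.*

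*Proof.* Write $x=(\zeta,s,o)$, with $\zeta\in\mathbb C^3$ and a real timer $o$. Put $\zeta_0=\varrho e^{2\pi i\theta}$ and $\zeta_2=|\zeta_2|e^{2\pi i\vartheta}$. Take smooth nonnegative 1-periodic functions $\psi_1,\psi_2$ of unit integral, supported modulo one in $(0,\frac14)$ and $(\frac14,\frac12)$, respectively. Take a smooth map $H$ from $\mathbb C$ to the closed unit disc with $H(\zeta_2)=e^{2\pi iN\vartheta}$ for $|\zeta_2|\ge\frac12$.

On the set $\{|\varrho-1|\le\frac12,\ |\zeta_1|,|\zeta_2|\le2\}$, define a vector field $U$ by
$$
\dot\theta=1,\quad\dot\varrho=1-\varrho,\quad
\dot\zeta_1=L\psi_1(\theta)(H(\zeta_2)-\zeta_1),\quad
\dot\zeta_2=L\psi_2(\theta)(\zeta_1-\zeta_2).
$$
This set is forward invariant. Where also $|\zeta_2|\ge\frac12$, put $k(\zeta)=\psi_1(\theta)\lambda^\theta g(\vartheta)$ for $\theta\in[0,1)$. Extend $U$ and $k$ smoothly with compact support.

Fix $R$ larger than $2\lambda$, $\sup|k|$, and $\max_{\mathcal A\times\mathcal T}|s|$. Choose smooth functions of $s$ as follows.

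- The cutoff $\chi\in[0,1]$ equals $1$ for $s\ge-R$ and $0$ for $s\le-R-1$.
- The drift $e$ equals $s\log\lambda$ for $s\ge-R-1$, is negative on $(-R-2,0)$, and has a simple zero at $-R-2$.
- The function $\ell$ is nonincreasing, equals $1$ for $s\le R$, and equals $-1$ for $s\ge R+1$.

The field $f$ consists of (3) and
$$
\dot\zeta=\chi U-(1-\chi)\zeta,\qquad \dot s=e(s)-\chi k(\zeta),\qquad\dot o=-o.
$$
The point $x^0$ with $(\zeta,s,o,\beta)=(0,-R-2,0,\pi/4)$ is a linearly stable equilibrium.

*Return.* Use the section $\theta=0$, with
$$\xi=(\zeta_1-\zeta_2,\ |\zeta_2|-1,\ \varrho-1,\ \beta-\pi/4,\ o).$$
Define $\Xi$ by bounding the moduli of the first four entries by $\frac14$ and $|o|$ by $t_{c,\max}$. We use a weighted maximum norm, with weight one on the first three entries and the other weights chosen below.

The return time is $r=1$. The register $\zeta_2$ is frozen while $\psi_1\ne0$. Hence, as long as $s\ge-R$,
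$$s(t)=\lambda^t\Big(s(0)-g(\vartheta(0))\int_0^t\psi_1\Big),\qquad 0\le t\le1. \tag{4}$$
This gives $s'=\lambda(s-g(\vartheta))$. The registers return to
$$\zeta_1'=H(\zeta_2)+e^{-L}(\zeta_1-H(\zeta_2)),\qquad \zeta_2'=\zeta_1'+e^{-L}(\zeta_2-\zeta_1').$$
As $L\to\infty$, $\vartheta'\to N\vartheta$ and the first two entries of $\xi'$ tend to zero, in $C^1$. On $Q$, each of the last three entries evolves on its own by a strict contraction fixing zero. Thus (H2) holds for large $L$.

*Exit.* Suppose $-R<s\le-1$ on the section. By (4), $s$ stays negative, and $|s|$ grows by a factor at least $\lambda/2$ per period until $s=-R$. It then decreases to $-R-2$, and the trajectory recovers.

If $s\ge1$, then $s$ exceeds $R+1$ permanently after a bounded time. The trajectory therefore trips in bounded time, and $\dot\beta=1$ at $\beta=\pi$. The variation of $\beta$ with respect to $s(0)$ starts at zero and solves a scalar linear equation with forcing
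$$-\ell'(s(t))\,\lambda^t\sin^2\beta\ge0.$$
This forcing is positive at some time before the trip, because $\beta$ cannot leave $[\frac\pi4-\frac14,\frac\pi4+\frac14]$ while $\ell=1$. Hence $\partial_sr_e<0$.

By (4), $r_e$ is an $L$-independent smooth function of $s$, $\beta$, and finitely many successive section values of $\vartheta$. The preceding argument applies to arbitrary such values, so $\partial_sr_e\le-3\gamma_0<0$ by compactness. Weight the $\beta$-entry so heavily that it contributes at most $\gamma_0$ to the dual norm $\|\partial_\xi r_e\|$. The successive values converge to $N^j\vartheta$ in $C^1$, so the other entries contribute at most $\gamma_0$ for large $L$. Since $Dr=0$, (H3) holds.

*Entry.* For $t\in\mathcal T$, use (2) to define a point $X(\alpha,t)$ of $(\zeta,s)$-space by
$$\zeta_0=-1,\qquad\zeta_1=\zeta_2=e^{2\pi i\vartheta(\alpha,t)},\qquad s=\lambda^{-1/2}s(\alpha,t).$$
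Extend $X$ smoothly so that it starts from the equilibrium at $t=0$ and keeps $s<R$. Define $f_\alpha$ by (3), $\dot o=1$, and $(\dot\zeta,\dot s)=\partial_tX(\alpha,o)$.

Half a time unit after clearing, the trajectory reaches $\theta=0$ with exactly the coordinates (2) and with $\xi=(0,0,0,0,e^{-1/2}t_c)$. A small weight on the timer gives $\|D\xi_0\|<\frac12$ and affects no other estimate. Queries with $s\le-1$ recover by the exit argument. ∎

The *tube* of a cascade is the closure of all trajectory pieces named in (H1)–(H3). It is compact, because the recovering trajectories enter a small trapping neighborhood of $x^0$ within a bounded time.

**Lemma A.2 (Persistence).** *If a fault system has an $\eta$-cascade, then so does each of the following.*

*(i) Any fault system whose $f$, $f_\alpha$, and $h$ are sufficiently $C^1$-close to the given ones near the tube, jointly in the state and $\alpha$.*

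*(ii) For small $\nu>0$, a smooth extension*
$$\dot x=f^+(x,y),\qquad \nu\dot y=\varphi(x)-y,$$
*where $f^+(x,\varphi(x))$ is the given field in each phase. Here $x$ denotes the whole original state, $f^+$ and $\varphi$ may depend on the phase, and during the fault they may depend on $\alpha$. The same holds for $\nu\dot y_k=\varphi_k(x)^2-y_k^2$ if each $\varphi_k$ is positive and is the same in both phases.*

*The cascade constants change arbitrarily little. In the original variables, the new tube lies in an arbitrarily small neighborhood of the old one.*

*Proof.* (i) The stable equilibrium persists, and so does a trapping neighborhood inside its basin. Every other requirement concerns a compact family of finite trajectory pieces, transverse crossings, and strict $C^1$ inequalities. These persist by the implicit function theorem.

(ii) In each phase put $z=y-\varphi(x)$, treating $\alpha$ as a constant slow variable. Then
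$$\dot x=A(x,z),\qquad\dot z=-\nu^{-1}B(x,z)z-D\varphi(x)A(x,z).$$
Here $B=I$ in the linear case and $B=\operatorname{diag}(2\varphi_k+z_k)$ in the quadratic case, where we consider only small $z$. On bounded time intervals, for some $\kappa>0$,
$$|z(t)|\le C(e^{-\kappa t/\nu}+\nu).$$
Gronwall's inequality shows that $x$ converges uniformly to the original solution.

For small $\nu$, a variation $(X,Z)$ of initial size at most one satisfies
$$|\dot X|\le C(|X|+|Z|),\qquad \tfrac d{dt}|Z|\le-\tfrac\kappa\nu|Z|+C\big(1+\tfrac{|z|}\nu\big)|X|.$$
The integral of $1+|z|/\nu$ is bounded, so $(X,Z)$ is bounded. The second inequality then gives
$$|Z(t)|\le C\big((1+t/\nu)e^{-\kappa t/\nu}+\nu\big).$$
Thus $\int|Z|=O(\nu)$, and $X$ converges to the solution of the original variational equation. The velocity $(\dot x,\dot z)$ is itself a variation and is bounded at time $t/2$, so $\dot z(t)\to0$ for $t>0$. For times in a compact subset of $(0,\infty)$, the flow therefore converges in $C^1$ to the original flow with $z=0$. The convergence is joint in time, initial state, and $\alpha$.

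Let $V(x)$ be a quadratic Lyapunov function at $x^0$. On a fixed neighborhood, the derivative of $V+|z|^2$ is at most
$$-\kappa_1|x-x^0|^2+C|x-x^0||z|+(C-2\kappa/\nu)|z|^2,$$
with $\kappa_1>0$. This is negative definite for small $\nu$. It gives linear stability and a trapping neighborhood independent of $\nu$.

Take the new section $\widehat Q\times\{|z|\le z_0\}$, with $z_0$ small enough for transversality. Adjoin $z$ to $\xi$ with the maximum norm. The durations $t_c$, $r_0-t_c$, $r$, and $r_e$ are bounded away from zero. Hence the new entry and return maps converge in $C^1$ to $(q_0,0)$ and $(\Pi,0)$, and the new times converge in $C^1$ to $r_0,r,r_e$. Conditions (H1)–(H3) follow as in (i). ∎

**Lemma A.3 (Network realization).** *For every $\phi_0\in(0,\pi/2)$, a nonempty open set of passive networks has an $\eta$-cascade, with tripping given by $d=\pi$. The cascade constants can be taken arbitrarily close to those of Lemma A.1, and all $\phi_{ij}$ arbitrarily close to $\phi_0$. The operating separation is below $\pi/2$, and the number of generators does not depend on $\phi_0$.*

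*Proof.* We apply Lemma A.2 finitely many times to the system of Lemma A.1, fixing each small parameter before choosing the next. Let $\mathbf 1_{\rm f}$ indicate the fault-on phase.

*Step 1: Additive fault.* Since $0\notin\mathcal A$, there is a smooth $\widetilde f(x,y)$ that equals the post-clearing $x$-field at $y=0$ and the fault-on $x$-field at $y=\alpha\in\mathcal A$. Add two fast variables:
$$\nu\dot y_1=\alpha\mathbf 1_{\rm f}-y_1,\qquad\nu\dot y_2=\ell(x)-y_2.$$
Use $\dot x=\widetilde f(x,y_1)$, and replace $\ell$ by $y_2$ in (3). After absorbing $y$ into $x$ and reordering, we have
$$\dot x=F(x)+\kappa_{\rm f}\,\alpha\mathbf 1_{\rm f}\,e_1,\qquad\kappa_{\rm f}>0,$$
and the coefficient in (3) is an affine function $\ell_*(x)$.

*Step 2: Positive sums of square roots.* On a closed ball containing the tube, the functions $\sqrt{1+w\cdot x}$ with small $w$ span a $C^1$-dense space. Indeed, their $w$-derivatives at zero lie in the closed span and are nonzero multiples of all monomials. We may therefore replace $F$ by $F^+-F^-$, where the components of $F^\pm$ are nonnegative combinations of these functions. Now extend the system by
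$$\dot x=F^+(x)-y+\kappa_{\rm f}\alpha\mathbf 1_{\rm f}e_1,\qquad\nu\dot y=F^-(x)-y,$$
and again absorb $y$ into $x$. Approximate each linear term $w\cdot x$ by $2t^{-1}(\sqrt{1+tw\cdot x}-1)$ with small $t>0$. This gives
$$\dot x_j=p_j+\sum_kv_{jk}\sqrt{\ell_k(x)}+\kappa_{\rm f}\alpha\mathbf 1_{\rm f}\mathbf 1_{j=1},\qquad 1\le j\le n_x,$$
with $v_{jk}\ge0$ and affine $\ell_k$ that are positive near the tube.

Perturb so that all $v_{jk}>0$. Rescale each $\ell_k$ and its coefficients so that $\sum_{j\ge1}v_{jk}<2$. Translate $x$ so that all $x_j<0$ near the tube.

*Step 3: Quadratic equations.* The quadratic case of Lemma A.2(ii) gives a cascade for
$$
\begin{aligned}
\dot x_j&=p_j+\textstyle\sum_kv_{jk}y_k+\kappa_{\rm f}\alpha\mathbf 1_{\rm f}\mathbf 1_{j=1},\\
\nu\dot y_k&=\ell_k(x)-y_k^2,\qquad\dot\beta=\cos^2\beta-\ell_*(x)\sin^2\beta.
\end{aligned} \tag{5}
$$

*Step 4: A network without inertia.* Take leading machines $j=0,\dots,n_x$, holding $\delta_0=0$ for now. Take one lagging machine for each $y_k$ and one, indexed by $*$, for $\beta$. Choose $v_{0k}>0$ and $v_{j*}>0$ so that $\sum_{j\ge0}v_{jk}=2$ for every lagging machine, including $*$. Put $w_{jk}=\partial_j\ell_k$ for $j\ge1$, and $w_{0k}=-\sum_{j\ge1}w_{jk}$.

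Let $\mu>0$ be small. Set $(\rho_k,\nu_k)=(1,\nu)$ for $k\ne*$, and $(\rho_*,\nu_*)=(\mu^5,1)$. Join each leading machine to each lagging machine by a line with
$$K_{jk}e^{i(\phi_{jk}-\phi_0)}=\rho_k(v_{jk}-i\mu w_{jk}).$$
Then $\phi_{jk}=\phi_0+O(\mu)$. For $j\ge1$ and every $k$, choose
$$
\begin{aligned}
D_k&=\rho_k\nu_k\mu^2,& P_k&=\rho_k(\mu^4\ell_k(0)-2),\\
D_j&=\mu^{-1}\sin2\phi_0,& P_j&=\mu^2p_j\sin2\phi_0+\textstyle\sum_{k\ne*}\operatorname{Re}[(v_{jk}-i\mu w_{jk})e^{2i\phi_0}].
\end{aligned}
$$
The fault adds $\mu^2\kappa_{\rm f}\alpha\sin2\phi_0$ to the power of leading machine $1$. Introduce the coordinates
$$\delta_j=\mu^3x_j,\qquad\delta_k=\phi_0-\tfrac\pi2+z_k,\qquad\tan\tfrac{z_k}2=\tfrac12\mu^2y_k,\qquad y_*=\cot\beta.$$
The last two relations extend to a decreasing diffeomorphism $\beta\mapsto z_*$ of $\mathbb R$, with $z_*(\pi/2)=0$ and $|dz_*/d\beta|\le4\mu^{-2}$.

With $M=0$, equation (1) for a lagging machine reads
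$$\nu_k\mu^2\dot z_k=\mu^4\ell_k(0)-2+\operatorname{Re}(V_ke^{-iz_k}),\qquad V_k=\sum_{j\ge0}(v_{jk}-i\mu w_{jk})e^{i\delta_j}.$$
The normalizations of $v$ and $w$ give
$$\operatorname{Re}V_k=2+\mu^4(\ell_k(x)-\ell_k(0))+O(\mu^6),\qquad\operatorname{Im}V_k=O(\mu^3).$$
Multiplying the equation by $\mu^{-4}(1+\mu^4y_k^2/4)$ and using the half-angle formulas yields
$$\nu_k\dot y_k=\big(\ell_k(x)+O(\mu^2)\big)+O(\mu)\,y_k-\big(1+O(\mu^4)\big)y_k^2.$$
Each error coefficient depends only on $x$, and its bound holds in $C^1$. For $k=*$, this is the $\beta$-equation of (5) up to $O(\mu)$ in $C^1$, including at $\beta=\pi$.

The power delivered to leading machine $j$ by its line to $k$ is
$$-\rho_k\operatorname{Re}\big[(v_{jk}-i\mu w_{jk})e^{i(2\phi_0+z_k-\delta_j)}\big].$$
For $k\ne*$, its constant part cancels against $P_j$, leaving $\mu^2v_{jk}y_k\sin2\phi_0+O(\mu^3)$. This is where losses are used: the coupling is proportional to $\sin2\phi_0>0$. For $k=*$, the term is $O(\mu^3)$ in $C^1$. Since $D_j\dot\delta_j=\mu^2\dot x_j\sin2\phi_0$, the whole network converges to (5) in $C^1$ as $\mu\to0$.

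Near the tube, $x_j<0$, the $y_k$ with $k\ne*$ are bounded, and $\beta$ is bounded below by a positive constant. Machine $0$ therefore leads all others. Every machine except $*$ lags it by at most $\pi/2-\phi_0+O(\mu^2)$, and so does machine $*$ at equilibrium. Thus the operating separation is below $\pi/2$. Also, $d\ge\pi$ is equivalent to $\delta_*\le-\pi$, and hence to $\beta\ge\beta_\mu$, where
$$\cot\beta_\mu=-2\mu^{-2}\tan(\pi/4+\phi_0/2),\qquad\beta_\mu\to\pi.$$
Lemma A.2(i) applies with $h=\beta-\beta_\mu$.

*Step 5: The swing network.* Release machine $0$, with $P_0=0$ and large $D_0$. This perturbs the equations for angle differences by $O(1/D_0)$. Next set $M_i=\nu D_i$ with a new small $\nu$. This is the linear case of Lemma A.2(ii), with the speeds as fast variables.

At the resulting equilibrium, all speeds have a common value $\Omega$. Replacing $P_i$ by $P_i-D_i\Omega$ shifts this value to zero without changing the relative dynamics. Choose the $G_i$ large enough for passivity and for $P_{m,i}=P_i+G_i>0$, and choose $s_{\rm mech}$ to give the required power step. Finally, add weak lines of angle $\phi_0$ between all unconnected pairs. Lemma A.2(i) covers this change and a neighborhood of the resulting parameters. Steps 1–3 determine the number of machines and do not involve $\phi_0$. ∎

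## B Formal Assumptions and Proof of the Staircase Boundary Theorem

The proof has three parts. We show that first crossings occupy few itineraries, prove a one-sided slope bound, and combine these facts to identify the jumps.

**Formal assumptions and notation.** Fix a fault system with an $\eta$-cascade. Lift $\vartheta$ to $\mathbb R$, choosing lifts of $q_0$ and $\Pi$ that retain the bounds in (H1) and (H2). For $p\in\mathcal R$, write $q_j=(\vartheta_j,s_j,\xi_j)=\Pi^jq_0(p)$. The *depth* $n(p)$ is the first $j$ with $|s_j|>1$, or $\infty$ if there is none.

A query of finite depth $n$ recovers if $s_n<-1$. If $s_n>1$, it trips at time
$$\Theta=r_0+\sum_{j<n}r(q_j)+r_e(q_n)\le C_0+2n. \tag{6}$$
By transversality, the equality extends smoothly to nearby queries. Queries of infinite depth never trip. Tripping and recovery are open conditions, and $\{\Theta\le T\}$ is closed for finite $T$.

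For finite $T$, put $m=\lfloor(T-C_0)/2\rfloor-2$ and assume
$$m\ge1,\qquad 2C_1\,900^{-m}<\gamma. \tag{7}$$
For $T=\infty$, let $m\ge1$ be arbitrary. Write
$$\mathrm{CCT}_T(\alpha)=c(\alpha)+aS_T(b),$$
and call the query with $s=S_T(b)$ *critical*.

By (H2), a point of $Q$ with $s-g(\vartheta)>0.01$ has $s'>1$, and one with $s-g(\vartheta)<-0.01$ has $s'<-1$. Queries with $s=1$ therefore trip by time $C_0+2$, whereas those with $s\le-1$ recover. Hence $|S_T|<1$.

For finite $T$, the function $S_T$ is lower semicontinuous. A critical query has $\Theta=T$, so its depth is at least $m+2$ by (6). For $T=\infty$, a critical query is a limit of both tripping and non-tripping queries, so its depth is infinite. In either case,
$$|s_j-g(\vartheta_j)|\le0.01,\qquad|s_j|\le0.51\qquad(0\le j\le m). \tag{8}$$

Below, $v$ is a tangent vector or a difference of two points in the lift of $Q$. Its image $v'$ is $D\Pi\,v$ or the difference of the images, respectively. Call $v$ *admissible* if $\|v_\xi\|\le\max(|v_\vartheta|,|v_s|)$. A nonzero admissible vector is *steep* if $|v_\vartheta|<\eta|v_s|$, and *flat* otherwise.

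**Lemma B.1 (Cone estimates).** *Every $v$ satisfies $|v'|\le(N+1)|v|$. If $v\ne0$ is admissible, then:*

*(i) $v'$ is admissible, $|v'|\ge900|v|$, and $\|v_\xi'\|\le|v'|/900$. If $v$ is steep, then $v_s'/v_s\ge900$.*

*(ii) If $v$ is flat, then $v'$ is flat and $|v'_\vartheta|\ge(N-1)|v_\vartheta|$.*

*(iii) If $|v_s|\le\frac32|v_\vartheta|$, then $|v_s'|\le|v_\vartheta'|/20$.*

*Furthermore, $q_0$ sends each nonzero tangent vector or difference $v$ in $\mathcal R$ to an admissible $v_0$ with $|v_0|\ge(1-\eta)|v|$. If $v_0$ is steep, then $v_b=v_s-v_\vartheta$ has the sign of $(v_0)_s$, and*
$$|v_\vartheta|\le4\eta|v_b|. \tag{9}$$

*Proof.* By (H2) and convexity,
$$|v_\vartheta'-Nv_\vartheta|\le\eta|v|,\qquad|v_s'-\lambda v_s|\le\pi\lambda|v_\vartheta|+\eta|v|,\qquad\|v'_\xi\|\le|v|.$$
These give the upper bound. Let $v$ be admissible. If $|v_\vartheta|>|v|/100$, then $|v_\vartheta'|\ge999|v|$. Otherwise $|v_s|=|v|$ and $v_s'/v_s\ge1000-10\pi-\eta$. This proves (i).

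For flat $v$, we have $\eta|v|\le|v_\vartheta|$. Hence $|v'_\vartheta|\ge(N-1)|v_\vartheta|$ and $\eta|v_s'|\le2\lambda|v_\vartheta|$, which proves (ii). Under the hypothesis of (iii), $|v_s'|\le4643|v_\vartheta|$, and $4643<(N-1)/20$.

The first claim about $q_0$ follows from (H1). If $v_0$ is steep, then (H1) gives $|v_\vartheta|\le3\eta|v|$. Thus $|v|=|v_s|$ and $|v_b|\ge(1-3\eta)|v|$. Both $v_b$ and $(v_0)_s$ have the sign of $v_s$, and (9) follows. ∎

**Lemma B.2 (Itineraries of first crossings).** *Every critical query $p$ satisfies*
$$\operatorname{dist}(\vartheta_j,\mathbb Z)\le\tfrac1{10}\qquad(1\le j\le m).$$

*Proof.* Starting at $p$, lower $s$ by $\frac14$ at fixed severity. This segment has direction $-(1,1)$ and lies in $\mathcal R$, by (8) and (H1). Its image under $q_0$ lies in $Q$. That image has admissible tangents of slope $|v_s/v_\vartheta|\le\frac32$ and has $\vartheta$-width at least $\frac15$.

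By Lemma B.1, its next image is a graph over $\vartheta$, of slope at most $\frac1{20}$ and width greater than one. Keep the piece of width exactly one that starts at $q_1(p)$. It lies in $Q$ by (8), so we can repeat the step. We obtain such a curve starting at $q_j(p)$ for each $1\le j\le m$.

This curve contains a point other than $q_j(p)$ with $\vartheta\in\mathbb Z$. The point comes from an earlier clearing time at the same severity. If it had $s>g(0)+0.01$, that query would trip by time $C_0+2(m+1)<T$, contradicting the definition of $p$. So the point has $s\le-0.49$, and the slope bound gives $s_j(p)\le-0.44$. By (8),
$$\cos2\pi\vartheta_j\ge0.86>\cos(\pi/5).\qquad∎$$

**Lemma B.3 (One-sided slope bound).** *The function $u_T(b)=(1+4\eta)b-S_T(b)$ is nondecreasing. For finite $T$, $D\Theta\ne0$ at every critical query.*

*Proof.* Let $T$ be finite, and let $p$ be critical with depth $n$. Choose a tangent vector $v\ne0$ at $p$ with $D\vartheta_n\,v=0$, and put $v_j=Dq_j\,v$. All of $v_0,\dots,v_n$ are nonzero and admissible. None is flat, since Lemma B.1(ii) would then give $(v_n)_\vartheta\ne0$.

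Orient $v$ so that $(v_0)_s>0$. Then $(v_j)_s=|v_j|$ grows by a factor at least $900$ at each step. In particular, $\sum_{j<n}|v_j|\le|v_n|$ and $|v|\le2\cdot900^{-n}|v_n|$. Differentiating (6) and using (H3) and (7) gives
$$D\Theta\,v\le\big(2C_1900^{-n}-\gamma\big)|v_n|<0.$$

If $b$ is not the right endpoint of $\mathcal B$, the query $p+tv$ therefore trips before $T$ for small $t>0$. By Lemma B.1, $v_b>0$ and $v_s\le(1+4\eta)v_b$. Hence $u_T(b')\ge u_T(b)$ for all $b'>b$ close to $b$.

Given $b_1<b_2$, the set $\{b\in[b_1,b_2]:u_T(b)\ge u_T(b_1)\}$ is closed, because $u_T$ is upper semicontinuous. By the preceding paragraph, its maximum is $b_2$. This proves monotonicity for finite $T$, and the case $T=\infty$ follows by pointwise convergence. ∎

**Lemma B.4 (Jump decomposition).** *An interval on which $S_T$ is continuous has length at most $6\cdot900^{-m}$. If $u_T^c$ is the continuous part of the monotone function $u_T$, then every interval $I\subset\mathcal B$ satisfies*
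$$\operatorname{Var}_I(u_T^c)\le16\eta|I|+C_2\,3^{-m}, \tag{10}$$
*where $C_2$ depends only on $\eta$ and $|\mathcal B|$.*

*Proof.* Label a critical query by $(k_1,\dots,k_m)$, where $k_j$ is the integer nearest to $\vartheta_j$. There are at most $N(|\mathcal B|+3)$ choices of $k_1$. Lemma B.2 and (H2) give $|k_{j+1}-Nk_j|\le N/10+1$. The number of labels is therefore at most
$$4(|\mathcal B|+3)(N/4)^m. \tag{11}$$

Take two distinct critical queries with the same label. Let $\Delta$ be their difference, and let $\Delta_j$ be the difference of their $j$th section points. Each $\Delta_j$ is admissible, $|(\Delta_m)_\vartheta|\le\frac15$, and $|\Delta_m|\le2$. Lemma B.1 gives $|\Delta|\le3\cdot900^{-m}$, so $|\Delta_b|\le6\cdot900^{-m}$. By Lemma B.2, the label is constant on an interval of continuity. This proves the first claim.

If $\Delta_0$ is steep, then (9) applies. If it is flat, then Lemma B.1(ii) gives $\eta|\Delta_0|\le|(\Delta_0)_\vartheta|\le(N-1)^{-m}$. Since $u_T=4\eta b-\vartheta$ on critical queries, in both cases
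$$|u_T(b)-u_T(b')|\le8\eta|b-b'|+2\eta^{-1}(N-1)^{-m}. \tag{12}$$

For each label, take the convex hull of the points of $I$ that carry it. These finitely many intervals cover $I$. In a minimal subcover, each point lies in at most two intervals, so the total length is at most $2|I|$. By monotonicity and (12), the variation of $u_T^c$ on a hull $I'$ is at most $8\eta|I'|+2\eta^{-1}(N-1)^{-m}$. Summing over the subcover and using (11) proves (10). ∎

**Lemma B.5 (Absence of smooth pieces).** *The function $S_\infty$ agrees with each $C^2$ function only on a null set.*

*Proof.* Let $\mathcal C\subset Q$ be the compact set of points whose entire forward orbit lies in $Q\cap\{\operatorname{dist}(\vartheta,\mathbb Z)\le\frac1{10}\}$. By Lemma B.2, it contains $q_j(p)$ for all $j\ge1$ and every query $p$ that is critical at infinite horizon. Every iterate of a curve in the lift of $\mathcal C$ has $\vartheta$-width at most $\frac15$. By Lemma B.1(i), such a curve has no nonzero admissible chord.

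Suppose $S_\infty=F$ on a set $E$ of positive measure, with $F\in C^2$. Choose a density point $b_0\in E$ in the interior of $\mathcal B$. Let $\Gamma_j(b)$ be the $j$th section point of the query with severity coordinate $b$ and height $s=F(b)$. Its tangents are nonzero and admissible.

Choose an interval $I_0$ with left endpoint $b_0$ such that $\Gamma_0(I_0)$ has length $l\in(0,\frac14]$. Inductively, choose $I_{j+1}\subset I_j$ with the same left endpoint such that $\Gamma_{j+1}(I_{j+1})$ has length $l$. This is possible because each $\Gamma_j(I_j)$ lies in $Q$ by (8), and $\Pi$ expands it. Also, $|I_j|\to0$.

Put $\kappa_j=\sup_{I_j}|\Gamma_j''|/|\Gamma_j'|^2$. The chain rule gives
$$\kappa_{j+1}\le\frac{(N+1)\kappa_j+\max_Q\|D^2\Pi\|}{900^2}.$$
Since $N+1<900^2$, the sequence $\kappa_j$ is bounded. The oscillation of $\log|\Gamma_j'|$ on $I_j$ is at most $\kappa_jl$, so it is bounded too.

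Reparametrize each $I_j$ affinely by $[0,1]$. The resulting curves have bounded second derivatives, and their speeds are bounded above and away from zero. Modulo integer shifts in $\vartheta$, a subsequence converges in $C^1$. Because $b_0$ is a density point, the rescaled sets $E\cap I_j$ have measure tending to one. The limit curve therefore lies in the lift of $\mathcal C$. Its tangents are nonzero and satisfy $\|v_\xi\|\le|v|/900$, so its short chords are nonzero and admissible. This is a contradiction. ∎

**Lemma B.6 (Recovery below the boundary).** *If $S_\infty$ is continuous at an interior point $b$ of $\mathcal B$, every query at that severity with $s<S_\infty(b)$ recovers.*

*Proof.* Otherwise, some such query $p\in\mathcal R$ has infinite depth, and $|s_j(p)|\le0.51$ for all $j$. Fix a large $n$. Lemma B.1(ii) shows that $D\vartheta_n\ne0$ wherever it is defined. Follow the level curve of $\vartheta_n$ from $p$ in the direction of increasing $s_0$.

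As in Lemma B.3, all images of its tangent up to step $n$ are steep. Each $s_j$ increases, and $s_n$ increases at least $900^{n-j}$ times as fast. The curve therefore reaches $s_n=1$ within distance $2\cdot900^{-n}$ of $p$, before an earlier section point leaves $Q$. The query reached trips by (H3). Letting $n\to\infty$ gives
$$\liminf_{b'\to b}S_\infty(b')\le s<S_\infty(b),$$
which contradicts continuity. ∎

**Proof of Theorem 1.** Choose $a\le\varepsilon$ in (2). Choose $\eta\le10^{-2}$ so that
$$21\eta\,(1+|\mathcal A|)\max|\sigma-c'|\le\varepsilon.$$

To reach the prescribed horizon $T_0$, multiply all times by a large factor $\Lambda$, including $\mathcal T,c,\Sigma,a$. This leaves the coordinates (2) unchanged. Apply Lemmas A.1 and A.3 in the new time unit. The cascade constants satisfy
$$C_0\le\Lambda t_{c,\max}+O(1),\qquad C_1=O(\Lambda),$$
and $\gamma$ is bounded below independently of $\Lambda$. Returning to the original unit only rescales $M$ and $D$. A finite horizon $T\ge T_0$ corresponds to
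$$m\ge\tfrac12\Lambda(T-t_{c,\max})-O(1)\ge\tfrac12\Lambda(T_0-t_{c,\max})\,T/T_0-O(1).$$
For large $\Lambda$, condition (7) and the inequalities
$$C_23^{-m}\le\eta|\mathcal B|,\qquad 6\cdot900^{-m}\max|d\alpha/db|<\varepsilon e^{-T/T_0}$$
therefore hold for all finite $T\ge T_0$ at once.

Part (a) follows from $|S_T|<1$. For (b), equation (2) gives
$$\mathrm{CCT}_T-\Sigma=a(S_T-b)=a(4\eta b-u_T).$$
Set $E_T=a(4\eta b-u_T^c)$ and $J_T=-a(u_T-u_T^c)$. By Lemma B.3, $J_T$ is a monotone pure-jump function. By (10),
$$\operatorname{Var}(E_T)\le21\eta a|\mathcal B|=21\eta\|\sigma-c'\|_{L^1}\le\varepsilon.$$
The integral bound follows because $J_T'=0$ almost everywhere.

For $T=\infty$, let $m\to\infty$ in (10). Then $u_\infty^c$ is $16\eta$-Lipschitz, so $|E_\infty'|\le20\eta|\sigma-c'|\le\varepsilon$ almost everywhere. Parts (c), (d), and (e) follow from Lemmas B.4, B.5, and B.6, since a monotone function has only countably many jumps. The claims about the network parameters follow from Lemma A.3. ∎

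**Proof of Corollary 1.** (i) A critical trajectory first reaches $d=\pi$ at time $T$. It does so transversally and through a unique generator pair. Near that query, $\mathcal M_T=d(T;\alpha,t_c)-\pi$ is smooth. Its gradient at the query is a nonzero multiple of $D\Theta$, which is nonzero by Lemma B.3. Wherever $\mathrm{CCT}_T$ is differentiable,
$$\partial_\alpha\mathcal M_T+\mathrm{CCT}_T'\,\partial_{t_c}\mathcal M_T=0.$$
This forces $\partial_{t_c}\mathcal M_T\ne0$ and gives the formula.

(ii) By Theorem 1(a), $\int\widetilde c\,'$ differs from $\int c'$ by at most $2\sup|\widetilde c-\mathrm{CCT}_T|+2\varepsilon$. By Theorem 1(b), it differs from $\int\sigma$ by at most $\|\widetilde c\,'-\mathrm{CCT}_T'\|_{L^1}+\varepsilon$. The claim follows because $\sigma-c'$ has constant sign.

(iii) That hypothesis makes the margin positive immediately after each first root. By continuity of the margin, $\mathrm{CCT}_T$ is then upper semicontinuous on the interval. It is always lower semicontinuous, so it would be continuous there, contrary to Theorem 1(c). ∎

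## C Proof of the Lossless Boundary Theorem

We use two published facts. First, the local stable manifold of a hyperbolic equilibrium of an analytic vector field is analytic (Coddington and Levinson 1955, Ch. 13). Second, the topological boundary of a compact subanalytic subset of the plane is a finite union of points, vertical segments, and graphs of analytic functions on open intervals. This follows from analytic cell decomposition (van den Dries and Miller 1996).

**Proof of Theorem 2.** For the post-clearing network, put
$$\Omega=\frac{\sum_iP_i}{\sum_iD_i},\qquad\bar P_i=P_i-D_i\Omega,\qquad V(\delta)=-\sum_{i<j}K_{ij}\cos(\delta_i-\delta_j).$$
Synchronous states have $\omega_i=\Omega$ and $\nabla V=\bar P$. The map $\nabla V$ sends the space of angle differences to the zero-sum hyperplane, which has the same dimension. Its critical values form a null set by Sard's theorem, and the image of $\{d=\pi\}$ is also null. The linear map $P\mapsto\bar P$ is onto this hyperplane, so the hypothesis holds for almost every $P$.

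Under the hypothesis, there are finitely many synchronous states with $d\le\pi$. We check that each is hyperbolic. An eigenvalue $i\kappa$ with real $\kappa\ne0$ would give
$$(-\kappa^2M+i\kappa D+\nabla^2V)v=0$$
for some $v\ne0$. Multiplying by $v^*$ and taking imaginary parts contradicts $D>0$. A zero eigenvector would have a common speed variation $\omega'$ and an angle variation $v$ with $D\mathbf 1\omega'+\nabla^2V\,v=0$. Summing components gives $\omega'=0$, and nondegeneracy makes $v$ a common rotation.

The energy $\frac12\sum_iM_i(\omega_i-\Omega)^2+V-\bar P\cdot\delta$ has derivative $-\sum_iD_i(\omega_i-\Omega)^2$. A trajectory that never trips has bounded angle differences and speeds. By LaSalle's principle, it converges to one of the finitely many states $e$ above. For each $e$, choose a compact semianalytic neighborhood $W_e$ of $e$ in its local stable manifold, so small that forward orbits from $W_e$ stay in $\{d<\pi\}$.

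For integers $n>t_{c,\max}$, define the sets of queries
$$U_n=\{\Theta\le n\},\qquad Z_{e,n}=\{(\alpha,t_c):x(n;\alpha,t_c)\in W_e\}.$$
Trajectories are analytic in $(t,\alpha,t_c)$ within each phase. Thus $Z_{e,n}$ is compact and semianalytic, and $U_n$ is a finite union of projections of compact semianalytic sets. Both are compact and subanalytic.

Let $p=(\alpha,\mathrm{CCT}_\infty(\alpha))$ be uncensored. If $p$ trips, it belongs to some $U_n$. Earlier clearing times do not, so $p\in\partial U_n$.

If $p$ never trips, it belongs to some $Z_{e,n}$ and lies outside the closed set $U_n$. Nearby points of $Z_{e,n}$ then never trip either. Since $p$ is a limit of tripping queries, $p\in\partial Z_{e,n}$.

The uncensored graph thus lies in countably many boundaries of compact subanalytic sets. Their points and vertical segments account for countably many severities, and the rest lies on analytic graphs. Censored values lie on two constant graphs. ∎
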